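\documentclass[aip,jmp,preprint]{revtex4-1}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{\textbf{The Stein exponent of quantum Gaussian channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Stein exponent is the best rate at which one error probability of a
hypothesis test can decay while the other tends to zero. We characterize it
exactly for any two bosonic Gaussian channels on finitely many modes, allowing
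all adaptive strategies that obey a mean photon-number constraint. The answer
is a variational formula for one channel use in which only Gaussian objects
appear: a Gaussian input state and a holomorphic family of Gaussian operators.
Every smaller rate is reached without adaptivity, by a probe exponentially
close to a product of Gaussian states. When the noise of both channels is
strictly above the quantum limit, we evaluate the exponent from the channel
matrices to within a constant that does not depend on the energy. If these
channels are also single-mode and phase-insensitive, the error of our
expression tends to zero at high energy. Finally, for two thermal-loss channels
with positive temperatures and distinct transmissivities in $(0,1)$, we show
that at high energy no nonadaptive Gaussian probe is optimal, even if it is
entangled across channel uses.
\end{abstract}

\maketitle

\section{Introduction}

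Suppose that we test $\rho^{\otimes n}$ against $\sigma^{\otimes n}$ and insist
that the probability of wrongly rejecting $\rho$ tend to zero. The quantum Stein
lemma \cite{HP91,ON00} states that the best decay rate of the other error
probability is the relative entropy
\begin{equation}
D(\rho\Vert\sigma)=\tr\{\rho[\ln\rho-\ln\sigma]\}.
\end{equation}
When the hypotheses are channels, one must also choose the inputs, which can be
entangled across channel uses and can depend on earlier outputs. In finite
dimension the resulting Stein exponent is the regularized channel relative
entropy, and the regularization cannot be dropped \cite{WW19,FFRS20}. The strong
converse for this problem was proved recently \cite{GJL26,WY26,SS26,ZW26}, and
the exponent is now known to be computable \cite{SS26,XF26}. In particular,
Schmitt and Sutter \cite{SS26} express regularized R\'enyi divergences through
single-letter optimizations over variables of unbounded dimension.

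Bosonic Gaussian systems are a natural place to look for explicit answers. For
Gaussian states, Seshadreesan, Lami, and Wilde \cite{SLW18} expressed the Petz,
sandwiched, and max-relative entropies through mean vectors and covariance
matrices, with state discrimination as their first application. In optical
sensing, however, the unknown object is usually a Gaussian \emph{channel}, such
as a reflecting target, an absorbing sample, or a tapped fiber. Formulas for
Gaussian states evaluate any given Gaussian probe. They do not tell us how well
the best strategy performs, because that strategy need not be Gaussian.

Some cases of this problem are understood. If the channels differ only in their
added noise and the energy is unconstrained, simulation arguments reduce it to
state discrimination \cite{PL17,TW16,WBHK20}. For quantum illumination, with the
absent target as the alternative hypothesis, two-mode squeezed vacuum is optimal
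\cite{DPB18}; there the alternative is a constant channel (see also
Ref.~\onlinecite{CMW16}). For general channels, Huang, Lami, Singh, and Wilde
\cite{HLSW26} bound the energy-constrained exponent from above by a
Belavkin--Staszewski divergence, which is not achievable in general. Bergh
\textit{et al.} \cite{BKSD23} show that adaptivity does not help in infinite
dimension when a geometric R\'enyi divergence of the channels is finite. Nair
\cite{N11} found that non-Gaussian probes can be useful in the symmetric
discrimination of loss.

In this paper we characterize the energy-constrained Stein exponent of every
pair of finite-mode Gaussian channels. We use holomorphic families of
contractions that join a dilation of the first channel to dilations of the
second, which we call \emph{bridges}. Each bridge gives a converse bound. The
central fact is that the best bridge can be chosen Gaussian, in which case its
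bound is the expectation of a quadratic Hamiltonian. We prove the following.

\begin{enumerate}
\item Theorem~\ref{thm:main} expresses the exponent of any two Gaussian
channels, at any positive mean photon number, as an optimization over Gaussian
states and Gaussian bridges for one channel use. It also describes probes that
reach every smaller rate.

\item Theorem~\ref{thm:closed} treats channels with noise strictly above the
quantum limit. It gives upper and lower bounds in terms of the channel matrices,
and their difference is bounded uniformly in the energy.

\item Theorem~\ref{thm:high} shows that this upper bound is exact up to $o(1)$
at high energy under an additional isotropy condition, which holds for
single-mode phase-insensitive channels.

\item Theorem~\ref{thm:gap} shows that nonadaptive Gaussian probes miss the
optimum at high energy for thermal-loss channels with positive temperatures and
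distinct transmissivities in $(0,1)$.
\end{enumerate}

\noindent Our tools have several sources. Duality in complex interpolation goes
back to Calder\'on \cite{C64}. We apply it to weighted Schatten norms
\cite{K84}, whose connection with sandwiched R\'enyi entropies is developed in
Ref.~\onlinecite{B13}. Dilations dominated by the alternative channel are
central to Refs.~\onlinecite{GJL26,WY26}, and Ref.~\onlinecite{XF26} uses a
holomorphic family of dilations to prove continuity estimates. To obtain
Gaussian optimizers we follow Lieb's method \cite{L90} of combining
multiplicativity with rotation invariance. The remainder term in the proof of
Theorem~\ref{thm:gap} is obtained as in Refs.~\onlinecite{W15,JRSWW18}.

Section~\ref{sec:prelim} fixes notation and collects background.
Section~\ref{sec:bridges} introduces bridges and proves that Gaussian ones are
optimal. Section~\ref{sec:stein} proves the formula for the Stein exponent, and
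Section~\ref{sec:closed} evaluates it. Applications are in
Section~\ref{sec:apps} and open questions in Section~\ref{sec:conclusion}.

\section{Preliminaries on quantum Gaussian channels}
\label{sec:prelim}

\subsection{States, channels, and strategies}

We use the conventions of Ref.~\onlinecite{SLW18}; see Ref.~\onlinecite{S17}
for background. The quadratures $\hat{x}$ of an $m$-mode system satisfy
$[\hat{x}_j,\hat{x}_k]=i\Omega_{jk}$, the vacuum has covariance matrix $I$, and
the photon number is $\hat{n}=(\hat{x}^T\hat{x}-m)/2$. A Gaussian state with
covariance matrix $V$ is faithful exactly when $V+i\Omega>0$. All Hilbert spaces
are separable, and inner products are antilinear in the first argument.

Throughout, $\mathcal{N}_0$ and $\mathcal{N}_1$ are Gaussian channels from an
$m_A$-mode system $A$ to an $m_B$-mode system $B$. They act on mean vectors and
covariance matrices as
\begin{equation}
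s\mapsto X_js+d_j,\qquad V\mapsto X_jVX_j^T+Y_j.
\end{equation}
Complete positivity means that $Y_j+i\Omega_j\geq0$, where
$\Omega_j\equiv\Omega_B-X_j\Omega_AX_j^T$. We say that $\mathcal{N}_j$ has
\emph{noise strictly above the quantum limit} if $Y_j+i\Omega_j>0$.

An $n$-use strategy prepares a state of $A$ and a memory, applies arbitrary
channels between the uses of the unknown channel, and ends with a binary
measurement. It is \emph{nonadaptive} if all $n$ inputs belong to one initial
state, called the probe. The type-I error is the probability of rejecting
$\mathcal{N}_0$ when it is true. The type-II error is the probability of
accepting $\mathcal{N}_0$ when $\mathcal{N}_1$ is true. Let
$\beta_n(\varepsilon,N)$ be the infimum of the type-II error over strategies
that have type-I error at most $\varepsilon$ and that send at most $nN$ photons
into the channel in expectation, under each hypothesis. The Stein exponent is
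\begin{equation}
\zeta(N)\equiv\lim_{\varepsilon\downarrow0}\liminf_{n\rightarrow\infty}
-\frac{1}{n}\ln\beta_n(\varepsilon,N).
\label{eq:zeta}
\end{equation}

We need three consequences of Ref.~\onlinecite[Corollaries 3, 4, and 20]{SLW18}.
A Gaussian state $\omega$ with covariance matrix $V$ satisfies
\begin{equation}
\tr\sqrt{\omega}=\left[\det\left(\left(I+\sqrt{I+(V\Omega)^{-2}}\right)V\right)
\right]^{1/4}\leq[\det(2V)]^{1/4}.
\label{eq:sqrt}
\end{equation}
Let $\rho_\nu$ be the thermal state with covariance matrix $\nu I$, where
$\nu>1$. Then $\rho_\nu^2$ is proportional to $\rho_\mu$ with
$\mu=(\nu+\nu^{-1})/2$. If $\rho_{\nu,s}$ is $\rho_\nu$ displaced by $s$, then
\begin{equation}
\tr\{\rho_\nu^2\,\rho_{\nu,s}^{-1}\}=\exp\left[|s|^2/(\nu-\mu)\right].
\label{eq:petz2}
\end{equation}

\subsection{Gaussian operators}

Let $|e(v)\rangle=\exp(v\cdot\hat{a}^\dag)|0\rangle$. A bounded operator $K$
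between two bosonic systems is determined by its Bargmann kernel, the entire
function $k(u,v)=\langle e(\bar{u})|K|e(v)\rangle$. We call $K$ \emph{Gaussian}
if $k$ is zero or is the exponential of a polynomial of degree at most two.
Vectors are included, as operators defined on $\mathbb{C}$. Gaussian states and
Gaussian unitaries are Gaussian in this sense. So are suitable Stinespring
isometries of Gaussian channels, with finitely many environment modes
\cite{CEGH08}. We fix any such isometries $U_0:A\rightarrow BE$ and
$U_1:A\rightarrow BE'$ for $\mathcal{N}_0$ and $\mathcal{N}_1$.

A nonzero Gaussian operator is Hilbert--Schmidt exactly when the Hessian of
$\ln k$ has norm less than one. Its Fock matrix elements then decay
geometrically, locally uniformly in the coefficients of $\ln k$.

On three copies of a system, let $\mathsf{O}_\vartheta$ be the interferometer
that mixes the copies of each mode by the rotation of $\mathbb{R}^3$ through the
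angle $\vartheta$ about the axis $(1,1,1)$. The next lemma is a form of the
Kac--Bernstein theorem. For states, this symmetry underlies tests of Gaussianity
\cite{GWM25}.

\begin{lemma}
\label{lem:rot}
A bounded operator $K$ is Gaussian if and only if
$\mathsf{O}_\vartheta K^{\otimes3}=K^{\otimes3}\mathsf{O}_\vartheta$ for all
$\vartheta$. Products, adjoints, and weak limits of Gaussian operators are
Gaussian.
\end{lemma}

\begin{proof}
Write $w=(u,v)$. The condition says that $k(w_1)k(w_2)k(w_3)$ is invariant under
the rotations. This holds for Gaussian $K$, because $\sum_iw_i$ and
$\sum_iw_iw_i^T$ are invariant. Conversely, suppose that $k$ has no zero on some
open ball, and put $f=\ln k$ there. Differentiating at $\vartheta=0$ gives
\begin{equation}
(w_2-w_3)\cdot\nabla f(w_1)+(w_3-w_1)\cdot\nabla f(w_2)
+(w_1-w_2)\cdot\nabla f(w_3)=0.
\end{equation}
So $(w_2-w_3)\cdot\nabla f(w_1)$ is affine in $w_1$ for all $w_2,w_3$ in the
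ball. Hence $f$ has degree at most two, and $k=e^f$ everywhere by analytic
continuation. The intertwining relation is preserved by products and adjoints,
and the invariance of $k(w_1)k(w_2)k(w_3)$ is preserved by pointwise limits.
\end{proof}

\subsection{Functions on a strip}

Let $\mathbb{S}=\{z:0<\re z<1\}$. We use the following standard facts
\cite{G07,RR85}. A bounded holomorphic function on $\mathbb{S}$ with values in a
Hilbert space has boundary values almost everywhere and is their Poisson
integral. The same holds for operator values, with strong limits. The harmonic
measure $P_\theta$ of a point $\theta\in(0,1)$ gives mass $\theta$ to the line
$\re z=1$, and on the line $z=it$ it has density
\begin{equation}
p_\theta(t)=\frac{\sin\pi\theta}{2(\cosh\pi t-\cos\pi\theta)}.
\end{equation}
This density is even in $t$ and satisfies
\begin{equation}
\frac{p_\theta(t)}{\theta}\leq w(t)\equiv\frac{\pi}{4\sinh^2(\pi t/2)},\qquad
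\lim_{\theta\downarrow0}\frac{p_\theta(t)}{\theta}=w(t).
\label{eq:w}
\end{equation}
A scalar holomorphic function $F$ of at most polynomial growth obeys
\begin{equation}
\ln|F(\theta)|\leq\int\ln|F|\,dP_\theta,
\label{eq:sub}
\end{equation}
and likewise at every other point of $\mathbb{S}$. Any boundary function with
$P_\theta$-integrable logarithm is the modulus of an \emph{outer} function,
which has no zeros and satisfies \eqref{eq:sub} with equality.

\section{Computations with holomorphic families of Gaussian operators}
\label{sec:bridges}

\subsection{Bridges and their cost}

Let $\xi$ be a holomorphic map from $\mathbb{S}$ into the closed unit ball of a
Hilbert space. Its \emph{cost} at a unit vector $\xi_0$ is
\begin{equation}
c(\xi)\equiv\liminf_{\theta\downarrow0}\frac{2}{\theta}
\left(1-\re\langle\xi_0,\xi(\theta)\rangle\right).
\end{equation}
We need the following version of the Julia--Carath\'eodory theorem \cite{R80}.

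\begin{lemma}
\label{lem:julia}
(a) Suppose that such maps $\xi_k$ converge weakly to $\xi$ at every point, that
$\theta_k\downarrow0$, and that
$\limsup_k\frac{2}{\theta_k}(1-\re\langle\xi_0,\xi_k(\theta_k)\rangle)\leq
c<\infty$. Then for all $\theta\in(0,1)$,
\begin{equation}
1-\re\langle\xi_0,\xi(\theta)\rangle\leq\frac{c}{\pi}\tan\frac{\pi\theta}{2},
\label{eq:julia}
\end{equation}
and so $c(\xi)\leq c$.

(b) If $c=c(\xi)<\infty$, then \eqref{eq:julia} holds, and
\begin{equation}
\langle\xi_0,\xi(\theta)\rangle=1-c\theta/2+o(\theta),\qquad
\Vert\xi(\theta)-\xi_0\Vert^2=o(\theta).
\end{equation}
\end{lemma}

\begin{proof}
The map $z\mapsto\tan(\pi z/2)$ takes $\mathbb{S}$ onto the right half-plane.
With $\tau=\tan(\pi\theta/2)$ and $\tau_k=\tan(\pi\theta_k/2)$, the Schwarz--Pick
inequality for the ball reads
\begin{equation}
|1-\langle\xi_k(\theta_k),\xi_k(\theta)\rangle|^2\leq
\frac{(\tau+\tau_k)^2}{4\tau\tau_k}
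\left(1-\Vert\xi_k(\theta_k)\Vert^2\right)
\left(1-\Vert\xi_k(\theta)\Vert^2\right).
\end{equation}
Every vector $\xi'$ satisfies
$1-\Vert\xi'\Vert^2+\Vert\xi'-\xi_0\Vert^2=2(1-\re\langle\xi_0,\xi'\rangle)$.
Thus $\xi_k(\theta_k)\rightarrow\xi_0$ in norm, and
$1-\Vert\xi_k(\theta_k)\Vert^2\leq(c+o(1))\theta_k$. Put
$g=1-\langle\xi_0,\xi(\theta)\rangle$ and $a=c\tau/(2\pi)$. Letting
$k\rightarrow\infty$ gives $|g|^2\leq a(1-\Vert\xi(\theta)\Vert^2)$, that is,
\begin{equation}
|g-a|^2+a\Vert\xi(\theta)-\xi_0\Vert^2\leq a^2.
\label{eq:horo}
\end{equation}
Hence $\re g\leq2a$, which proves (a). For (b), take $\xi_k=\xi$ and a sequence
$\theta_k$ that attains the limit inferior. If $c=0$, then $g=0$ and
$\xi(\theta)=\xi_0$. Otherwise $\liminf_{\theta\downarrow0}\re g/a=2$ by the
definition of $c$, and \eqref{eq:horo} forces $g/a\rightarrow2$ and
$\Vert\xi(\theta)-\xi_0\Vert^2/a\rightarrow0$.
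\end{proof}

\begin{definition}
A \emph{bridge} is a holomorphic family of contractions $U(z):A\rightarrow BE$,
$z\in\mathbb{S}$, such that for almost every real $t$ there is a contraction
$W_t:E'\rightarrow E$ with
\begin{equation}
U(1+it)=(I_B\otimes W_t)U_1.
\label{eq:bridge}
\end{equation}
It is \emph{Gaussian} if every $U(z)$ is Gaussian. Its \emph{cost} on a state
$\omega$ of $A$ is
\begin{equation}
c_U(\omega)\equiv\liminf_{\theta\downarrow0}\frac{2}{\theta}
\left(1-\re\tr\{\omega U_0^\dag U(\theta)\}\right).
\end{equation}
\end{definition}

If $\phi_0$ purifies $\omega$, then $c_U(\omega)$ is the cost of $U(z)\phi_0$ at
$U_0\phi_0$, so that Lemma~\ref{lem:julia} applies to it. We write
$G_\theta=U_0^\dag U(\theta)$.

\begin{lemma}
\label{lem:add}
Let $\phi(z)$ have finite cost at a unit vector $\phi_0$ whose marginal on $A$
is $\omega$, and let $c_U(\omega)<\infty$. Then $U(z)\phi(z)$ has cost
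$c(\phi)+c_U(\omega)$ at $U_0\phi_0$.
\end{lemma}

\begin{proof}
We have
\begin{equation}
\langle U_0\phi_0,U(\theta)\phi(\theta)\rangle
=\langle\phi_0,\phi(\theta)\rangle+\langle\phi_0,(G_\theta-I)\phi_0\rangle
+\langle(G_\theta^\dag-I)\phi_0,\phi(\theta)-\phi_0\rangle.
\end{equation}
Since $G_\theta$ is a contraction,
$\Vert(G_\theta^\dag-I)\phi_0\Vert^2\leq
2(1-\re\langle\phi_0,G_\theta\phi_0\rangle)=O(\theta)$. By
Lemma~\ref{lem:julia}(b), the last term is therefore $o(\theta)$, and the first
two terms give the claim.
\end{proof}

\begin{lemma}
\label{lem:quad}
Suppose that a Gaussian bridge $U$ has finite cost on some faithful Gaussian
state $\rho$. Then there is a polynomial $h_U\geq0$ of degree at most two in the
quadratures such that $c_U(\omega)=\tr\{\omega h_U\}$ for every state $\omega$
with finite mean photon number.
\end{lemma}

\begin{proof}
We work in the normal modes of $\rho$, in which $\rho$ is a product of thermal
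states. This does not change which operators are Gaussian or quadratic, or which
states have finite mean photon number. Put
$b_\theta=(2I-G_\theta-G_\theta^\dag)/\theta\geq0$. By
Lemma~\ref{lem:julia}(b), $\tr\{\rho b_\theta\}$ is bounded as
$\theta\downarrow0$. As $\rho$ is faithful, $G_\theta\rightarrow I$ strongly. So
for small $\theta$ the kernel of the Gaussian operator $G_\theta$ is
$\exp[u\cdot v-r_\theta(u,v)]$, where $r_\theta$ has degree at most two and
tends to zero.

Every coherent state $|v\rangle$ has $\langle v|\rho^{-1}|v\rangle<\infty$, so
it is dominated by a multiple of $\rho$ and has finite cost. By
Lemma~\ref{lem:julia}(b), $2r_\theta(\bar{v},v)/\theta$ converges to a real
number for each $v$. The coefficients of $2r_\theta/\theta$ therefore converge.
Their limit is the normal symbol of a Hermitian polynomial $h_U$, and
$b_\theta\rightarrow h_U$ in every Fock matrix element.

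For a finite combination $\phi$ of Fock states and $\theta\leq1/2$, the bound
\eqref{eq:julia} now gives
$\langle\phi,b_\theta\phi\rangle\leq2\langle\phi,h_U\phi\rangle\leq
C\langle\phi,(\hat{n}+1)\phi\rangle$. Hence the operators
$(\hat{n}+1)^{-1/2}b_\theta(\hat{n}+1)^{-1/2}$ are uniformly bounded and converge
weakly. Pairing them with the trace-class operator
$(\hat{n}+1)^{1/2}\omega(\hat{n}+1)^{1/2}$ completes the proof.
\end{proof}

For a state $\omega$ with finite mean photon number, we define
\begin{equation}
\Lambda(\omega)\equiv\inf_U\tr\{\omega h_U\},
\label{eq:Lambda}
\end{equation}
where $U$ ranges over the Gaussian bridges of Lemma~\ref{lem:quad}, and
$\inf\emptyset=+\infty$. Note that $\Lambda(\omega)$ depends only on the mean
vector and covariance matrix of $\omega$.

\subsection{Optimality of Gaussian bridges}
\label{sec:opt}

Fix a faithful Gaussian state $\rho$ on $A$ and a Gaussian purification $\psi$
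on $RA$, with $R$ a copy of $A$. Let $\xi_0=U_0\psi$. Let $\tau_0$ be the
marginal of $\psi$ on $R$, and let $\tau_1$ be the marginal of $U_1\psi$ on
$RB$. We view a vector of $RBE$ as a Hilbert--Schmidt matrix in two ways: with
rows indexed by $R$ when $j=0$, and with rows indexed by $RB$ when $j=1$. For
$2<p\leq\infty$ and $1/p+1/p'=1$, define
\begin{align}
C_{j,p}&\equiv\left\{\tau_j^{1/2-1/p}y:\Vert y\Vert_p\leq1\right\},\\
\Vert\phi\Vert_{(j)}&\equiv\max_{\xi\in C_{j,p}}|\langle\phi,\xi\rangle|
=\left\Vert\tau_j^{1/2-1/p}\phi\right\Vert_{p'}.
\end{align}
Membership in $C_{j,p}$ says that the marginal of $\xi$ has sandwiched R\'enyi
quasi-entropy of order $p/2$ at most one relative to $\tau_j$.

These sets are convex and weakly compact. By H\"older's inequality, they lie in
the unit ball and decrease with $p$. Their intersection over $p<\infty$ is
$C_{j,\infty}$, as one sees by taking a weak limit of the factors $y$. The polar
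decomposition gives
\begin{equation}
C_{1,\infty}=\{(I\otimes W)U_1\psi:\Vert W\Vert\leq1\}\ \subseteq\
C_{0,\infty}=\{K\psi:\Vert K\Vert\leq1\},
\label{eq:Cinf}
\end{equation}
where $W:E'\rightarrow E$ and $K:A\rightarrow BE$.

Let $\mathcal{F}_p$ be the set of bounded holomorphic functions $\xi$ on
$\mathbb{S}$ with $\xi(j+it)\in C_{j,p}$ for $j=0,1$ and almost every $t$. Put
\begin{equation}
M(\theta,p)\equiv\sup_{\xi\in\mathcal{F}_p}\re\langle\xi_0,\xi(\theta)\rangle.
\label{eq:M}
\end{equation}

\begin{proposition}
\label{prop:dual}
Let $0<\theta<1$ and $2<p<\infty$, and write $M=M(\theta,p)$.

(a) The supremum in \eqref{eq:M} is attained. For every $M'>M$ there is a
bounded antiholomorphic function $\phi$ with $\phi(\theta)=\xi_0$ and
$\Vert\phi(j+it)\Vert_{(j)}\leq M'$ almost everywhere.

(b) If $M>0$, the maximizer is unique, and its values on $\mathbb{S}$ are
Gaussian vectors.
\end{proposition}

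\begin{proof}
(a) On the vector-valued space $L^2(P_\theta)$, consider the continuous seminorm
$\mathsf{s}(\phi)=\int\Vert\phi(z)\Vert_{(\re z)}\,dP_\theta(z)$. Let
$\mathcal{A}$ be the subspace of bounded antiholomorphic functions that vanish
at $\theta$, and let $M_*=\inf_{\phi\in\xi_0+\mathcal{A}}\mathsf{s}(\phi)$. For
such $\phi$ and for $\xi\in\mathcal{F}_p$, the function
$\langle\phi(z),\xi(z)\rangle$ is bounded and holomorphic. The Poisson formula
thus gives $M\leq M_*$.

By the Hahn--Banach theorem, there is $\xi\in L^2(P_\theta)$ such that the
functional $\phi\mapsto\int\langle\phi,\xi\rangle dP_\theta$ is dominated by
$\mathsf{s}$, vanishes on $\mathcal{A}$, and equals $M_*$ at the constant
function $\xi_0$. Testing the domination on indicator functions times vectors
from a countable dense set shows that $\xi(j+it)\in C_{j,p}$ almost everywhere.
Map $\mathbb{S}$ conformally onto the unit disc, with $\theta\mapsto0$. Vanishing
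on $\mathcal{A}$ then means that the negative Fourier coefficients of $\xi$ are
zero. So $\xi\in\mathcal{F}_p$ and $\langle\xi_0,\xi(\theta)\rangle=M_*=M$.

Now choose $\epsilon>0$ and $\phi\in\xi_0+\mathcal{A}$ with
$\mathsf{s}(\phi)+\epsilon\leq M'$. Let $\varphi$ be outer with boundary modulus
$\Vert\phi(z)\Vert_{(\re z)}+\epsilon$. Jensen's inequality gives
$|\varphi(\theta)|\leq M'$, and so
$\overline{\varphi(\theta)/\varphi(z)}\,\phi(z)$ has the required properties.

(b) Suppose that two maximizers differ. The Schatten $p$-norm is strictly
convex, so their midpoint has boundary values in $g(z)C_{j,p}$, where
$1/2\leq g\leq1$ and $g<1$ on a set of positive measure. Divide the midpoint by
the outer function of modulus $g$ that is positive at $\theta$. The result lies
in $\mathcal{F}_p$ and has value larger than $M$, a contradiction.

This argument also applies to the problem built from $\xi_0^{\otimes3}$ and
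$\tau_j^{\otimes3}$. If $\xi$ is the one-copy maximizer, then
$\xi(z)^{\otimes3}$ is feasible for that problem and has value $M^3$. Schatten
norms are multiplicative, so pairing with $\phi(z)^{\otimes3}$ from (a) shows
that no feasible function has a larger value. Thus $\xi(z)^{\otimes3}$ is the
unique three-copy maximizer.

The unitary $\mathsf{O}_\vartheta$ is a tensor product of unitaries on $R^3$,
$B^3$, and $E^3$. By Lemma~\ref{lem:rot}, it fixes $\xi_0^{\otimes3}$ and commutes
with $\tau_j^{\otimes3}$. It therefore maps maximizers to maximizers, so that
$\mathsf{O}_\vartheta\xi(z)^{\otimes3}=\xi(z)^{\otimes3}$. By
Lemma~\ref{lem:rot} again, $\xi(z)$ is Gaussian.
\end{proof}

\begin{proposition}
\label{prop:gauss}
Let $L=\liminf_{k\rightarrow\infty}2k\,[1-M(1/k,k)]$. Every bridge, Gaussian or
not, has $c_U(\rho)\geq L$. If $L<\infty$, some Gaussian bridge has
$c_U(\rho)=L$. In particular, $\Lambda(\rho)=L$.
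\end{proposition}

\begin{proof}
For any bridge, $U(z)\psi\in\mathcal{F}_\infty$ by \eqref{eq:Cinf}. Thus
$M(1/k,k)\geq\re\tr\{\rho G_{1/k}\}$, and Lemma~\ref{lem:julia}(b) gives
$L\leq c_U(\rho)$.

Suppose that $L<\infty$. Pass to a subsequence along which the limit inferior is
attained and $M(1/k,k)>0$, and let $\xi_k$ be the Gaussian maximizers. Along a
further subsequence, their boundary values converge weakly in $L^2(P_{1/2})$ to
some $\xi$. Each $\mathcal{F}_p$ is closed and convex in this space, so that
$\xi\in\bigcap_{p<\infty}\mathcal{F}_p=\mathcal{F}_\infty$. Moreover,
$\xi_k(z)\rightarrow\xi(z)$ weakly for each $z\in\mathbb{S}$. Hence $\xi(z)$ is
Gaussian by Lemma~\ref{lem:rot}, and $c(\xi)\leq L$ by
Lemma~\ref{lem:julia}(a).

By \eqref{eq:Cinf} and the Poisson formula, $\xi(z)=U(z)\psi$ for a contraction
$U(z)$. The map $K\mapsto K\psi$ is injective because $\rho$ is faithful. So
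$U(z)$ is unique and satisfies \eqref{eq:bridge}. It is holomorphic because it
is bounded and its matrix elements in a Schmidt basis of $\psi$ are holomorphic.
Finally, the invariance of $\psi^{\otimes3}$ and $\xi(z)^{\otimes3}$ shows that
$\mathsf{O}_\vartheta U(z)^{\otimes3}\mathsf{O}_\vartheta^\dag$ and
$U(z)^{\otimes3}$ agree on $\psi^{\otimes3}$. They are therefore equal, and
$U(z)$ is Gaussian.
\end{proof}

\section{Stein exponent}
\label{sec:stein}

We can now prove the main result. It places no condition on the noise of the
channels.

\begin{theorem}
\label{thm:main}
Let $\mathcal{N}_0$ and $\mathcal{N}_1$ be Gaussian channels on finitely many
modes, and let $N>0$. Then, as an equality in $[0,+\infty]$,
\begin{equation}
\zeta(N)=\sup_{\substack{\rho\ \mathrm{Gaussian}\\ \tr\{\rho\hat{n}\}\leq N}}\ 
\inf_{U}\ \tr\{\rho h_U\},
\label{eq:main}
\end{equation}
where $U$ ranges over the Gaussian bridges in \eqref{eq:Lambda}. The value is
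unchanged if $\liminf$ is replaced by $\limsup$ in \eqref{eq:zeta}, or if the
energy constraint is imposed only under $\mathcal{N}_0$.

Every rate $r<\zeta(N)$ is achieved, with exponentially small type-I error, by
nonadaptive probes that are exponentially close in norm to
$|0\rangle\otimes\psi^{\otimes n}$. Here $\psi$ is a pure Gaussian state
depending on $r$, and $|0\rangle$ is a state of one memory qubit.
\end{theorem}

\begin{proof}
Let $\Lambda^*$ denote the right-hand side of \eqref{eq:main}.

\emph{Converse.} We may assume that $\Lambda^*<\infty$. Consider an $n$-use
strategy that obeys the constraint under $\mathcal{N}_0$, with type-I error at
most $\varepsilon$ and type-II error $\beta$. Let $\omega_k$ be its $k$th input
marginal under $\mathcal{N}_0$, and let $\bar{\omega}=\frac1n\sum_k\omega_k$. The
Gaussian state with the first and second moments of $\bar{\omega}$ has at most
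$N$ photons on average, so $\Lambda(\bar{\omega})\leq\Lambda^*$.

Purify the strategy, and replace each channel use by $U(z)$ for a Gaussian
bridge as in \eqref{eq:Lambda}. Call the final vector $\xi(z)$, and let $\xi_0$
be the final vector obtained with $U_0$. By Lemmas~\ref{lem:add} and
\ref{lem:quad}, $c(\xi)=n\tr\{\bar{\omega}h_U\}$. Let $\Pi$ be the effect that
accepts $\mathcal{N}_0$, and put $F(z)=\langle\xi_0,\Pi\xi(z)\rangle$, so that
$|F|\leq1$. Since $\Pi$ does not act on the environments, \eqref{eq:bridge} gives
$|F(1+it)|\leq\sqrt{\beta}$. Also, $\Vert(I-\Pi)\xi_0\Vert\leq\sqrt{\varepsilon}$.
It follows from \eqref{eq:sub} and \eqref{eq:julia} that
\begin{equation}
\beta^{\theta/2}\geq|F(\theta)|\geq
1-\frac{n\tr\{\bar{\omega}h_U\}}{\pi}\tan\frac{\pi\theta}{2}-\sqrt{\varepsilon}.
\end{equation}
Optimize over $U$ and set $\theta=u/n$. For small $u>0$ and $\varepsilon$ we
obtain
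\begin{equation}
\limsup_{n\rightarrow\infty}-\frac1n\ln\beta_n(\varepsilon,N)\leq
-\frac{2}{u}\ln\left(1-u\Lambda^*/2-\sqrt{\varepsilon}\right).
\end{equation}
The right-hand side tends to $\Lambda^*$ when $\varepsilon\downarrow0$ and then
$u\downarrow0$.

\emph{Achievability.} Let $r<\Lambda^*$, and choose $\omega$ in the supremum with
$r<\Lambda(\omega)$. Mix $\omega$ with a small weight $\epsilon$ of a faithful
thermal state having fewer than $N$ photons on average. Let $\rho$ be the
Gaussian state with the moments of this mixture. It is faithful and has
$\tr\{\rho\hat{n}\}<N$. Since $h_U\geq0$, we have
$\Lambda(\rho)\geq(1-\epsilon)\Lambda(\omega)>r$ for small $\epsilon$.

We use the notation of Section~\ref{sec:opt} for this $\rho$. By
Proposition~\ref{prop:gauss} and the inequality $1-M\leq-\ln M$, there are
$\theta$, $p<\infty$, and $M'>M(\theta,p)$ such that
\begin{equation}
\delta\equiv M'e^{r\theta/2}<1.
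\end{equation}
Take $\phi$ from Proposition~\ref{prop:dual}(a), and let $\phi_j$ be the integral
of $[e^{-r(\bar{z}-\theta)/2}\phi(z)]^{\otimes n}$ over the line $\re z=j$ with
respect to $P_\theta$. With the $n$-copy seminorms, we have
\begin{equation}
\xi_0^{\otimes n}=\phi_0+\phi_1,\qquad\Vert\phi_0\Vert_{(0)}\leq\delta^n,\qquad
\Vert\phi_1\Vert_{(1)}\leq\delta^ne^{-nr/2}.
\label{eq:split}
\end{equation}

We shall cancel $\phi_0$ by interference with a small second branch of the
probe. Write $\rho_n=\rho^{\otimes n}$. The bound on $\phi_0$ provides an operator
$Q$ with $\Vert Q\Vert_{p'}\leq\delta^n$ such that
$\langle\phi_0,K\psi^{\otimes n}\rangle=\tr\{Q^\dag K\rho_n^{1/p}\}$ for all
bounded $K:A^n\rightarrow B^nE^n$. Let $1/q=1/2-1/p$. Using the polar
decomposition, factor $Q=Q_1Q_2^\dag$ with $Q_2$ acting on $A^n$ and with
$\Vert Q_1\Vert_2,\Vert Q_2\Vert_q\leq\delta^{n/2}$. Let $\upsilon\in R^nB^nE^n$
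and $\chi\in R^nA^n$ be the vectors corresponding to the Hilbert--Schmidt
operators $Q_1$ and $\rho_n^{1/p}Q_2$. Then
\begin{equation}
\langle\upsilon,K\chi\rangle=\langle\phi_0,K\psi^{\otimes n}\rangle,\qquad
\Vert\upsilon\Vert,\Vert\chi\Vert\leq\delta^{n/2}.
\label{eq:branch}
\end{equation}
For the total photon number $\hat{n}_{\mathrm{tot}}$ on $A^n$, the H\"older and
triangle inequalities give
\begin{equation}
\langle\chi,\hat{n}_{\mathrm{tot}}\chi\rangle\leq
\delta^n\Vert\rho_n^{1/p}\hat{n}_{\mathrm{tot}}\rho_n^{1/p}\Vert_{p/2}\leq
n\delta^n\tr\{\rho^{2/p}\hat{n}\}.
\label{eq:energy}
\end{equation}
The last trace is finite because $\rho^{2/p}$ is a multiple of a Gaussian state.

Now define
\begin{equation}
\Psi=|0\rangle\psi^{\otimes n}+|1\rangle\chi,\qquad
\Phi=|0\rangle\xi_0^{\otimes n}-|1\rangle\upsilon.
\end{equation}
By \eqref{eq:split} and \eqref{eq:branch},
$\langle\Phi,K\Psi\rangle=\langle\phi_1,K\psi^{\otimes n}\rangle$. If
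$K=(I\otimes W)U_1^{\otimes n}$ for a contraction $W$ between the environments,
then \eqref{eq:Cinf} for $n$ copies bounds this overlap by $\delta^ne^{-nr/2}$.
Let $\sigma_0$ and $\sigma_1$ be obtained from $\Phi$ and $U_1^{\otimes n}\Psi$ by
tracing out the environments. Uhlmann's theorem \cite{U76} gives
$\Vert\sigma_0^{1/2}\sigma_1^{1/2}\Vert_1\leq\delta^ne^{-nr/2}$. Let $\Pi$ project
onto the positive part of $\sigma_0-e^{nr}\sigma_1$. By the Powers--St{\o}rmer
inequality \cite{PS70},
\begin{equation}
\tr\{(I-\Pi)\sigma_0\}+e^{nr}\tr\{\Pi\sigma_1\}\leq
e^{nr/2}\tr\{\sigma_0^{1/2}\sigma_1^{1/2}\}\leq\delta^n.
\end{equation}
We also have $\Vert U_0^{\otimes n}\Psi-\Phi\Vert\leq2\delta^{n/2}$ and
$\Vert\Psi\Vert\geq1$. The probe $\Psi/\Vert\Psi\Vert$ with the test $\Pi$
therefore has type-I error at most $9\delta^n$ and type-II error at most
$e^{-nr}$. It obeys the energy constraint for large $n$ by \eqref{eq:energy}, and
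it lies within $2\delta^{n/2}$ of $|0\rangle\psi^{\otimes n}$.
\end{proof}

\begin{remark}
A Gaussian operator is determined by its Fock matrix elements that involve at
most two photons in total. So \eqref{eq:main} is an optimization over a mean
vector, a covariance matrix, and a fixed finite number of scalar holomorphic
functions. By \eqref{eq:Cinf}, the constraints on these functions say that two
max-relative entropies between Gaussian operators are nonpositive.
\end{remark}

\section{Explicit formulas}
\label{sec:closed}

In this section both channels have noise strictly above the quantum limit.
Define
\begin{align}
H_j&\equiv\int_{-1}^{1}(Y_j+iu\Omega_j)^{-1}\,du,\\
S_j&\equiv m_B+\frac14\int_{-1}^{1}\ln\det\left([Y_j+iu\Omega_j]/2\right)du,\\
\Xi(t)&\equiv I+\left(\Omega_B-X_0\Omega_AX_1^T\right)H_1
\int_0^te^{u\Omega_1H_1}\,du,\\
\Gamma&\equiv\int_0^\infty
\frac{\pi\ln\left|\det\Xi(t)\det\Xi(-t)\right|}{2\sinh^2(\pi t)}\,dt.
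\end{align}
The matrices $H_j$ are real and positive definite. Hence $e^{u\Omega_1H_1}$ is
bounded for real $u$, and $\Xi(t)$ grows at most linearly. The integral $\Gamma$
converges because $\det\Xi$ is entire of exponential type and the numerator is
$O(t^2)$ at the origin. With $\Delta X=X_0-X_1$ and $\Delta d=d_0-d_1$, we also
set
\begin{align}
f(s)&\equiv\frac12(\Delta Xs+\Delta d)^TH_1(\Delta Xs+\Delta d),\qquad
\zeta_{\mathrm{d}}(N)\equiv\max_{|s|^2\leq2N}f(s),\\
c_*&\equiv\frac14\tr\{H_1(Y_0-Y_1)\}+S_1-S_0-\Gamma.
\label{eq:cstar}
\end{align}

We use the Choi operators $J_j$ on $BR$, which are bounded under our assumption
\cite{H11}. Let $\hat{y}$ be the vector of quadratures of $R$, each transposed in
the Fock basis, and let $\hat{e}_j=\hat{x}_B-X_j\hat{y}-d_j$. The commutator
matrix of $\hat{e}_j$ is $i\Omega_j$. The Weyl symbol of $J_j$ is
$(2\pi)^{m_B}\mathsf{p}_j(e_j)$, where $\mathsf{p}_j$ is the centered normal
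density with covariance $Y_j/2$. It follows that
\begin{equation}
\hat{L}_j\equiv-\ln J_j=\frac12\hat{e}_j^TH_j\hat{e}_j-\frac14\tr\{H_jY_j\}+S_j.
\label{eq:L}
\end{equation}
To check this, bring $(Y_j,\Omega_j)$ by a real congruence to a direct sum of
$2\times2$ blocks $(\nu I,\Omega)$ with $\nu>1$ and $(I,0)$. Both sides of
\eqref{eq:L} change by the logarithm of the same Jacobian. A block of the first
kind gives a thermal state, and one of the second kind gives the function
$2e^{-|e|^2}$ of commuting variables. In both cases \eqref{eq:L} follows by
evaluating the integrals. All powers $J_j^z$ with $\re z\geq0$ are Gaussian, by
Lemma~\ref{lem:rot}.

Let $E$ be a copy of $BR$. For an operator $T$ on $BR$, define the matrix
$T^\sharp$ from $A$ to $BE$ in the Fock basis by
$\langle b,e|T^\sharp|a\rangle=\langle b,a|T|e\rangle$. It has the same Bargmann
kernel as $T$, with the variables regrouped, and
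\begin{equation}
(T^\sharp)^\dag T^\sharp=\left(\tr_B\{TT^\dag\}\right)^T,\qquad
(TW)^\sharp=(I_B\otimes W^T)T^\sharp.
\label{eq:sharp}
\end{equation}
From now on we take $U_j=(J_j^{1/2})^\sharp$ as our Gaussian Stinespring
isometries.

\begin{theorem}
\label{thm:closed}
Suppose that $Y_j+i\Omega_j>0$ for $j=0,1$. Then there is a Gaussian bridge with
$h_U=h_*\equiv f(\hat{x})+c_*$. For all $N>0$,
\begin{equation}
\zeta_{\mathrm{d}}(N)\leq\zeta(N)\leq\zeta_{\mathrm{d}}(N+m_A/2)+c_*,
\label{eq:bounds}
\end{equation}
and the two bounds differ by at most $\zeta_{\mathrm{d}}(m_A/2)+c_*$.
\end{theorem}

\begin{proof}
\emph{The bridge.} The Hamiltonian $\hat{L}_1$ generates the affine flow
\begin{equation}
\dot{e}_1=\Omega_1H_1e_1,\qquad
\dot{e}_0=\left(\Omega_B-X_0\Omega_AX_1^T\right)H_1e_1.
\label{eq:flow}
\end{equation}
Since $e_1=e_0+\Delta Xy+\Delta d$, the derivative of $e_0(t)$ with respect to
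$e_0(0)$ at fixed $y(0)$ is $\Xi(t)$. The operator $J_1^{it/2}J_0J_1^{-it/2}$ has
Weyl symbol $(2\pi)^{m_B}\mathsf{p}_0(e_0(-t/2))$. Integrating over $x_B$ gives
\begin{equation}
\tr_B\{J_1^{it/2}J_0J_1^{-it/2}\}=|\det\Xi(-t/2)|^{-1}I_R
\label{eq:ptrace}
\end{equation}
for all $t$ outside a discrete set. Let $\varphi$ be outer with
$|\varphi(it)|=|\det\Xi(-t/2)|^{1/2}$ and $|\varphi(1+it)|=1$. It extends
holomorphically across $z=0$ by reflection, and we normalize it by
$\varphi(0)=1$. Equation~\eqref{eq:w}, applied to the even part of
$\ln|\varphi(it)|$, yields $2\re\varphi'(0)=\Gamma$. Define
\begin{equation}
U(z)=\varphi(z)\left(J_1^{z/2}J_0^{(1-z)/2}\right)^\sharp.
\label{eq:explicit}
\end{equation}
By \eqref{eq:sharp} and \eqref{eq:ptrace}, $U(it)$ is an isometry almost
everywhere, and \eqref{eq:bridge} holds with $W_t$ unitary. A matrix element of
$U(z)$ between finite combinations of Fock states is $\varphi$ times a bounded
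holomorphic function. So \eqref{eq:sub} gives $\Vert U(z)\Vert\leq1$, and $U$ is
a Gaussian bridge.

\emph{Its cost.} Let $\rho$ be Gaussian and put $\rho_R=I_B\otimes\rho^T$. The
operator $J_0^{1/2}\rho_R$ is Gaussian and Hilbert--Schmidt, so its matrix
elements decay geometrically, as do those of $J_0\rho_R$. We may therefore
differentiate
$\tr\{\rho G_\theta\}=\varphi(\theta)\tr\{J_1^{\theta/2}J_0^{1-\theta/2}\rho_R\}$
at $\theta=0$, which gives
\begin{equation}
c_U(\rho)=\re\tr\{(\hat{L}_1-\hat{L}_0)J_0\rho_R\}-\Gamma.
\label{eq:cost}
\end{equation}
As $\hat{L}_j$ is quadratic, the symbol of $(\hat{L}_jJ_0+J_0\hat{L}_j)/2$ is the
product of the two symbols plus a constant-coefficient combination of second
derivatives of $\mathsf{p}_0(e_0)$. The derivatives integrate to zero over $x_B$.
The first term of \eqref{eq:cost} is thus the classical average of $L_1-L_0$,
with $y$ drawn from the Wigner function of $\rho$ and $e_0$ drawn independently
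from $\mathsf{p}_0$. By \eqref{eq:L}, $c_U(\rho)=\tr\{\rho h_*\}$.

\emph{Upper bound.} Strong duality for a quadratic function on a ball
\cite{BV04} gives
\begin{equation}
\zeta_{\mathrm{d}}(N)=\inf_{\kappa\geq0}\sup_s
\left[f(s)-\kappa(|s|^2-2N)\right].
\end{equation}
The Wigner function of a Gaussian state with at most $N$ photons on average is a
probability density with second moment at most $2N+m_A$. Hence
$\tr\{\rho f(\hat{x})\}\leq\zeta_{\mathrm{d}}(N+m_A/2)$, and
Theorem~\ref{thm:main} gives the upper bound. The same formula shows that
$\zeta_{\mathrm{d}}$ is concave. Being nonnegative, it is subadditive, which
bounds the difference in \eqref{eq:bounds}.

\emph{Lower bound.} Interferometers at the input and the output turn $k$ channel
uses into one use with displacement $\sqrt{k}\,d_j$ and $k-1$ uses with no
displacement. Send vacuum into the latter. Into the first, send halves of $m_A$
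two-mode squeezed vacua with marginal covariance $\nu I$, displaced by
$\sqrt{k}\,s$, where $|s|^2<2N$. For fixed $\nu>1$ and large $k$, this obeys the
constraint.

The relative entropy of the two Gaussian outputs is at least its mean-vector
term. That term is $kf(s)$ with $H_1$ replaced by the $B$ block of the
Hamiltonian matrix $\int_{-1}^1(V+iu\Omega)^{-1}du$ of the output under
$\mathcal{N}_1$. By taking a Schur complement, this block equals
\begin{equation}
\int_{-1}^{1}\left[Y_1+iu\Omega_1+(1-u^2)X_1(\nu I-iu\Omega_A)^{-1}X_1^T
\right]^{-1}du,
\end{equation}
which tends to $H_1$ as $\nu\rightarrow\infty$. Repeat the block and apply the
direct part of the Stein lemma for states \cite{HP91}, which extends to
separable Hilbert spaces by truncation and lower semicontinuity. This gives
$\zeta(N)\geq f(s)$.
\end{proof}

The next theorem shows that the constant $c_*$ in $h_*$ is the right one.

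\begin{theorem}
\label{thm:high}
Suppose that $Y_j+i\Omega_j>0$ for $j=0,1$. Then the thermal states $\rho_\nu$
satisfy
\begin{equation}
\lim_{\nu\rightarrow\infty}
\left[\tr\{\rho_\nu h_*\}-\Lambda(\rho_\nu)\right]=0.
\label{eq:tight}
\end{equation}
If in addition $\Delta d=0$ and $\Delta X^TH_1\Delta X=\lambda I$ for a number
$\lambda$, then as $N\rightarrow\infty$,
\begin{equation}
\zeta(N)=\lambda\left(N+m_A/2\right)+c_*-o(1).
\label{eq:high}
\end{equation}
\end{theorem}

\begin{proof}
Under the additional hypotheses, $h_*=\lambda(\hat{n}+m_A/2)+c_*$, so that
\eqref{eq:high} follows from \eqref{eq:tight} and Theorem~\ref{thm:main}. The
bracket in \eqref{eq:tight} is nonnegative by Theorem~\ref{thm:closed}. It
remains to bound from below the cost of an arbitrary bridge $U$ with finite cost
on $\rho=\rho_\nu$.

\emph{Step 1: a dual family.} Define
\begin{equation}
Z_t=\left(J_1^{it/2}\rho_RJ_0^{1/2}\right)^\sharp,\qquad\text{so that}\quad
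Z_0=U_0\rho.
\end{equation}
We measure $Z_t$ by the sum of the moduli of its Fock matrix elements, a norm
that dominates the trace norm and is unchanged by $\sharp$. In this norm $Z_t$
grows at most polynomially, because photon-number moments do so under the flow
\eqref{eq:flow}. It also extends holomorphically to some disc $|t|<2t_0$, because
it is Gaussian and Hilbert--Schmidt with real-analytic coefficients.

Let $g_\epsilon$ be the centered normal density of variance $8\epsilon$, and put
\begin{align}
Z_\epsilon(z)&=\int_{\mathbb{R}}g_\epsilon(t-i\bar{z})Z_t\,dt
=\left(e^{-\epsilon\hat{L}_1^2}J_1^{-\bar{z}/2}\rho_RJ_0^{1/2}\right)^\sharp,\\
F_\epsilon(z)&=\tr\left\{Z_\epsilon(z)^\dag
\left(I_B\otimes(J_0^T)^{z/2}\right)U(z)\right\}.
\end{align}
Then $F_\epsilon$ is holomorphic of polynomial growth, and
$|F_\epsilon(it)|\leq\Vert Z_\epsilon(it)\Vert_1$. On the other boundary line,
$U(1+it)=(J_1^{1/2}W)^\sharp$ for a contraction $W$, so that
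\begin{equation}
|F_\epsilon(1+it)|=\left|\tr\left\{J_0^{1+it/2}\rho_R\,
e^{-\epsilon\hat{L}_1^2}J_1^{-it/2}W\right\}\right|\leq\Vert\rho_RJ_0\Vert_1.
\end{equation}
As $\epsilon\downarrow0$ we have $Z_\epsilon(it)\rightarrow Z_t$. For
$\theta<t_0$ we also have $Z_\epsilon(\theta)\rightarrow Z_{i\theta}$, by moving
the segment $[-t_0,t_0]$ of the contour up by $i\theta$. Applying \eqref{eq:sub}
and Fatou's lemma, we find for small $\theta$ that
\begin{equation}
\ln\left|\tr\left\{Z_{i\theta}^\dag\left(I_B\otimes(J_0^T)^{\theta/2}\right)
U(\theta)\right\}\right|\leq\int p_\theta(t)\ln\Vert Z_t\Vert_1\,dt
+\theta\ln\Vert\rho_RJ_0\Vert_1.
\label{eq:pair}
\end{equation}
Here $Z_{i\theta}=Z_0+\frac{\theta}{2}(\hat{L}_1\rho_RJ_0^{1/2})^\sharp
+O(\theta^2)$, and $U(\theta)\rightarrow U_0$ strongly because $\rho$ is faithful.
Expanding the three factors to first order, with Lemma~\ref{lem:julia}(b) for
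the last, shows that the left-hand side of \eqref{eq:pair} is
\begin{equation}
\frac{\theta}{2}\left[\re\tr\{(\hat{L}_1-\hat{L}_0)J_0\rho_R\}-c_U(\rho)\right]
+o(\theta).
\end{equation}
The trace here was evaluated after \eqref{eq:cost}. Letting $\theta\downarrow0$
and using \eqref{eq:w}, with the integrability shown in Step~2, we obtain
\begin{equation}
\tr\{\rho h_*\}-c_U(\rho)\leq
\int w(t)\ln\left(\Vert Z_t\Vert_1\Vert Z_{-t}\Vert_1\right)dt-\Gamma
+2\ln\Vert\rho_RJ_0\Vert_1.
\label{eq:lower}
\end{equation}
The right-hand side does not depend on $U$.

\emph{Step 2: the integral.} Let $\mu=(\nu+\nu^{-1})/2$. After normalization,
$\rho_RJ_0\rho_R$ is the output of $\mathcal{N}_0$ on two-mode squeezed vacua with
marginal $\rho_\mu$. In the coordinates $(e_0,y)$ its covariance matrix is
\begin{equation}
\begin{bmatrix}Y_0+2\mu'X_0X_0^T&-\mu'X_0\\-\mu'X_0^T&\mu I\end{bmatrix},\qquad
\mu'=\mu-\sqrt{\mu^2-1}.
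\end{equation}
Evolve this state under $\hat{L}_1$ for time $t/2$. Let $\omega_t$ be the
resulting marginal on $R$, with covariance matrix $V_t$. By \eqref{eq:sharp} and
$\Vert Z_0\Vert_1=1$,
\begin{equation}
\Vert Z_t\Vert_1=\tr\sqrt{\omega_t}\,\big/\tr\sqrt{\omega_0}.
\end{equation}
The matrix $V_t/\mu$ is real-analytic in $(t,1/\mu)$. At $1/\mu=0$ it equals
$\Upsilon\Upsilon^T$, where $\Upsilon$ is the $(y,y)$ block of the flow at time
$t/2$. The flow has determinant one, so Jacobi's identity for complementary
minors gives $\det\Upsilon=\det\Xi(-t/2)$. By \eqref{eq:sqrt},
\begin{equation}
\limsup_{\nu\rightarrow\infty}\Vert Z_t\Vert_1\leq|\det\Xi(-t/2)|^{1/2}.
\end{equation}
The same formula bounds $\Vert Z_t\Vert_1$ by a polynomial in $t$, uniformly for
large $\nu$. It also shows that $\ln\Vert Z_t\Vert_1$ is real-analytic near
$(t,1/\mu)=(0,0)$. This function vanishes at $t=0$, so its even part is $O(t^2)$
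uniformly for large $\nu$. By Fatou's lemma, the limit superior of the integral
in \eqref{eq:lower} is at most $\Gamma$.

\emph{Step 3: the last term.} Since $\Vert\rho_R^{1/2}J_0^{1/2}\Vert_2=1$,
H\"older's inequality gives
\begin{equation}
\Vert\rho_RJ_0\Vert_1^2\leq\Vert\rho_RJ_0^{1/2}\rho_R^{-1/2}\Vert_2^2
=\tr\{\rho_R^2J_0^{1/2}\rho_R^{-1}J_0^{1/2}\}.
\label{eq:last}
\end{equation}
The operator $J_0^{1/2}$ is an integral of Weyl operators
$e^{ik\cdot\hat{e}_0}$ against a Gaussian function of $k$. By the orthogonality
of Weyl operators on $B$, the map
$a\mapsto\tr_B\{J_0^{1/2}(I_B\otimes a)J_0^{1/2}\}$ is an average over
displacements of $R$ by a Gaussian random vector $s$, whose law does not depend
on $\nu$. By \eqref{eq:petz2}, the right-hand side of \eqref{eq:last} equals
$\mathbb{E}\exp[|s|^2/(\nu-\mu)]$, which tends to one. Together with
\eqref{eq:lower}, this proves \eqref{eq:tight}.
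\end{proof}

\section{Applications}
\label{sec:apps}

\subsection{Phase-insensitive channels}

A single-mode phase-insensitive channel has $d_j=0$, $Y_j$ proportional to $I$,
and $X_j$ proportional to a rotation. Then $H_1$ and $\Delta X^T\Delta X$ are
multiples of $I$. So \eqref{eq:high} holds for every pair of attenuators,
amplifiers, or additive-noise channels with noise strictly above the quantum
limit, including pairs that differ by a phase shift.

For example, the thermal-loss channel with transmissivity $\eta_j\in[0,1)$ and
$\bar{n}_j>0$ environment photons has $X_j=\sqrt{\eta_j}\,I$ and
$Y_j=(1-\eta_j)(2\bar{n}_j+1)I$. Put
\begin{equation}
b=\ln\left(1+\frac{1}{\bar{n}_1}\right),\qquad
\lambda=\frac{b\,(\sqrt{\eta_0}-\sqrt{\eta_1})^2}{1-\eta_1},\qquad
\kappa=\frac{\sqrt{\eta_0\eta_1}-\eta_1}{1-\eta_1},
\end{equation}
and let $g(x)=(x+1)\ln(x+1)-x\ln x$. Then $H_1=bI/(1-\eta_1)$ and
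$\det\Xi(t)=|1+\kappa(e^{ibt}-1)|^2$. We obtain
$\zeta(N)=\lambda(N+1/2)+c_*-o(1)$, where
\begin{multline}
c_*=b\left[\frac{1-\eta_0}{1-\eta_1}\left(\bar{n}_0+\frac12\right)
-\bar{n}_1-\frac12\right]+\ln\frac{1-\eta_1}{1-\eta_0}
+g(\bar{n}_1)-g(\bar{n}_0)\\
-\int_0^\infty\frac{\pi\ln|1+\kappa(e^{ibt}-1)|^2}{\sinh^2(\pi t)}\,dt.
\end{multline}
The integral vanishes when $\eta_0=\eta_1$ and when $\eta_1=0$, which are the
cases of Refs.~\onlinecite{TW16,DPB18}. For $\eta_0=\eta_1$, the formula reduces
to the relative entropy of the two thermal environments, as it should.

\subsection{Limits of Gaussian probes}

The probes of Theorem~\ref{thm:main} differ from Gaussian ones by an
exponentially small branch. We now show that some departure from Gaussianity is
necessary. Let $\zeta_{\mathrm{G}}(N)$ be defined as in \eqref{eq:zeta}, but with
nonadaptive strategies whose input marginal on $A^n$ is Gaussian. Entanglement
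across uses and arbitrary final measurements remain allowed.

\begin{theorem}
\label{thm:gap}
Consider thermal-loss channels with $\bar{n}_0,\bar{n}_1>0$ and distinct
$\eta_0,\eta_1\in(0,1)$. There is $\gamma>0$ such that for all $N>0$,
\begin{equation}
\zeta_{\mathrm{G}}(N)\leq\lambda(N+1/2)+c_*-\gamma.
\end{equation}
Consequently, $\zeta(N)-\zeta_{\mathrm{G}}(N)\geq\gamma/2$ for all large $N$.
\end{theorem}

\begin{proof}
By purification, it suffices to consider a pure Gaussian probe $\psi$ on $RA^n$.
Let $\sigma_0,\sigma_1$ be its outputs on $RB^n$. With the bridge
\eqref{eq:explicit}, put $\xi_0=U_0^{\otimes n}\psi$ and
$\xi(z)=U(z)^{\otimes n}\psi$. Lemma~\ref{lem:add} gives
$c(\xi)\leq n[\lambda(N+1/2)+c_*]$. Let $\mathsf{F}_t$ be the squared fidelity
between the marginals of $\xi_0$ and $\xi(it)$ on $E^n$.

For $\epsilon>0$, consider the bounded holomorphic function
\begin{equation}
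F(z)=\left\langle(\sigma_1+\epsilon)^{-\bar{z}/2}\sigma_0^{\bar{z}/2}\xi_0,\,
\xi(z)\right\rangle.
\end{equation}
Uhlmann's theorem gives $|F(it)|^2\leq\mathsf{F}_t$. As a matrix with rows indexed
by $RB^n$, the vector $\xi(1+it)$ is $\sigma_1^{1/2}$ times a contraction, and
$\sigma_0^{1/2}\xi_0$ has trace norm one. Hence $|F(1+it)|\leq1$. Since $\sigma_0$
is Gaussian, $\tr\{\sigma_0(\ln\sigma_0)^2\}$ is finite, and so
\begin{equation}
F(\theta)=1+\frac{\theta}{2}\left[
\tr\{\sigma_0[\ln\sigma_0-\ln(\sigma_1+\epsilon)]\}-c(\xi)\right]+o(\theta).
\end{equation}
We apply \eqref{eq:sub}, \eqref{eq:w}, and Fatou's lemma, and then let
$\epsilon\downarrow0$. The result is
\begin{equation}
D(\sigma_0\Vert\sigma_1)\leq c(\xi)+\int w(t)\ln\mathsf{F}_t\,dt.
\label{eq:remainder}
\end{equation}

It remains to bound $\mathsf{F}_t$. The operator $J_j$ is proportional to
$\mathsf{S}(r_j)q_j^{\hat{n}_B}\mathsf{S}(r_j)^\dag$, where $\mathsf{S}$ is the
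two-mode squeezer, $\tanh^2r_j=\eta_j$, and $q_j=\bar{n}_j/(\bar{n}_j+1)$. Up to
phase shifts on both sides, $J_1^{it/2}\mathsf{S}(r_0)$ is a squeezer
$\mathsf{S}(r(t))$ with
\begin{equation}
\cosh r(t)=\left|\cosh r_1\cosh(r_0-r_1)+q_1^{it/2}\sinh r_1\sinh(r_0-r_1)\right|.
\end{equation}
Thus $\eta(t)\equiv\tanh^2r(t)$ differs from $\eta_0$ outside a discrete set of
$t$. Fix $t$ outside that set. The rightmost factor $\mathsf{S}(r_0)^\dag$ in
\eqref{eq:explicit} is a unitary on $E$ that does not depend on $t$, so we may
drop it. Then $U(it)$ is, up to phase shifts of its modes, the usual dilation of
the thermal-loss channel with parameters $\eta(t)$ and $\bar{n}_0$. One
environment mode purifies the thermal noise, and the other is the second output
of the beam splitter.

Heterodyne all environment modes. The outcome on the purifying modes has the
same law for $\xi_0$ and $\xi(it)$. Given that outcome, the remaining outcome is
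Gaussian on $\mathbb{R}^{2n}$, with covariance $\Sigma$ for $\xi_0$ and $\Sigma'$
for $\xi(it)$. If $v_1,\ldots,v_{2n}\geq1/2$ are the eigenvalues of
$(V_{A^n}+I)/2$, then $\Sigma$ and $\Sigma'$ have eigenvalues
\begin{equation}
a(v_i)=(1-\eta_0)v_i+\eta_0,\qquad a'(v_i)=(1-\eta(t))v_i+\eta(t).
\end{equation}
The difference of the two conditional means is a Gaussian vector with covariance
at least $\varsigma I$, where
$\varsigma=\bar{n}_0(\sqrt{\eta(t)}-\sqrt{\eta_0})^2>0$. Fidelity does not
decrease under measurement, so averaging the Gaussian Bhattacharyya coefficient
over this difference gives
\begin{equation}
\mathsf{F}_t\leq
\frac{\sqrt{\det\Sigma\det\Sigma'}}{\det\left([\Sigma+\Sigma']/2+\varsigma I/4\right)}
\leq\prod_{i=1}^{2n}
\frac{\sqrt{a(v_i)a'(v_i)}}{[a(v_i)+a'(v_i)]/2+\varsigma/4}.
\end{equation}
The second step is Fiedler's inequality \cite{F71}: the determinant of a sum of
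two positive matrices is at least the product of the sums of their equally
ordered eigenvalues. Each factor is a continuous function of $v_i\geq1/2$ and is
smaller than one. So is its limit at infinity, because $\eta(t)\neq\eta_0$. Hence
$\mathsf{F}_t\leq e^{-n\gamma(t)}$, with $\gamma(t)>0$ independent of $n$ and of
the probe.

Put $\gamma=\int w(t)\gamma(t)\,dt>0$. By data processing, a test with errors
$\varepsilon$ and $\beta$ satisfies
$-(1-\varepsilon)\ln\beta\leq D(\sigma_0\Vert\sigma_1)+\ln2$. The first claim now
follows from \eqref{eq:remainder}, and the second from Theorem~\ref{thm:high}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have expressed the energy-constrained Stein exponent of two Gaussian channels
through Gaussian states and Gaussian bridges for a single channel use, although
optimal probes cannot always be Gaussian. For channels with noise strictly above
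the quantum limit, one explicit bridge determines the exponent to within a
constant. Under an isotropy condition, its error vanishes at high energy.

Several questions remain. At finite energy, \eqref{eq:main} is still an
optimization over holomorphic functions, and we have not given an algorithm with
error bounds for it. We have not determined the constant term at high energy
without the isotropy condition, nor whether adaptive Gaussian operations can
close the gap of Theorem~\ref{thm:gap}. Our converse is for vanishing type-I
error. It would be interesting to know whether Gaussian bridges also give the
strong converse exponent under a stricter energy constraint, and whether similar
formulas hold for the Chernoff and Hoeffding exponents.

\end{document}
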